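\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-1}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{On the average strong subadditivity of the R\'enyi entropies\\ in invariant ensembles of Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The R\'enyi entropies of Gaussian states are subadditive over a wider range of the index $\alpha$ than the one in which they are strongly subadditive. We ask whether this gap survives an average over the choice of normal modes. We take any number of modes with an arbitrary, generally mixed, spectrum and apply a random Gaussian unitary. For fermions the unitary is Haar distributed, with or without particle number conservation. For bosons it is either a Haar-random interferometer or is drawn from the symplectic Haar measure with a Boltzmann weight. We prove that in these ensembles the gap closes: for all $\alpha>0$ in the case of bosons, and for $0<\alpha\le2$ in the case of fermions, the averaged R\'enyi entropies obey strong subadditivity and weak monotonicity. It follows that they obey every homogeneous linear inequality valid for the von Neumann entropy. The fermionic range cannot be enlarged.
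\end{abstract}
\maketitle

\section{Introduction}

R\'enyi entropies,
\begin{equation}
S_\alpha(\rho)=\frac{1}{1-\alpha}\ln\tr\rho^\alpha ,
\end{equation}
are often easier to compute and to measure than the von Neumann entropy $S_1$, and they are widely used in its place to describe correlations in many-body systems. The substitution has a price. The information-theoretic meaning of $S_1$ rests on strong subadditivity (SSA) \cite{LR} and on its companion, weak monotonicity (WM),
\begin{align}
\mathcal I_\alpha(A\!:\!C|B)\equiv S_\alpha(\rho_{AB})+S_\alpha(\rho_{BC})-S_\alpha(\rho_{ABC})-S_\alpha(\rho_B)&\ge0,\label{SSA}\\
S_\alpha(\rho_{AB})+S_\alpha(\rho_{BC})-S_\alpha(\rho_{A})-S_\alpha(\rho_C)&\ge0.\label{WM}
\end{align}
Both hold for every state when $\alpha=1$. For any other $\alpha>0$ they fail, and so does subadditivity (SA), the case of Eq.~\eqref{SSA} with $B$ empty \cite{LMW}.

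Gaussian states behave better. Adesso, Girolami and Serafini proved SSA at $\alpha=2$ for bosons \cite{AGS}; see also Ref.~\cite{RRBLT} for an integral representation of the bosonic entropies with $0<\alpha\le2$. Camilo, Landi and Eli\"ens \cite{CLE} then showed that SA holds for all $\alpha$ in the case of bosons and exactly for $\alpha\le2$ in the case of fermions. By sampling covariance matrices at random, they found violations of SSA for bosons at $\alpha>2$ and for fermions at $\alpha\gtrsim1.3$, and they conjectured its validity for $\alpha\le2$ and $\alpha\le1$, respectively. For both statistics there is thus a window in which SA holds and SSA does not.

The same gap is familiar in matrix analysis. The trace of a function $g$ of the principal submatrices of a Hermitian matrix is subadditive whenever $g$ is concave. It is strongly subadditive when $-g'$ is operator monotone, but concavity, and even operator concavity, is not enough \cite{AHP,FG}.

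The numerical experiment of Ref.~\cite{CLE} suggests a further question. Inside the window, a random Gaussian state may give either sign to $\mathcal I_\alpha(A\!:\!C|B)$. \emph{What is the sign of the average?} When no mode is preferred, this amounts to asking whether the average entropy as a function of subsystem size, the Page curve \cite{Page}, is concave. For $\alpha=1$ concavity is inherited from the individual states. Inside the window it cannot be.

Page curves of Gaussian states have been studied in detail. The von Neumann curve is known for pure fermionic states \cite{BHK}. Hackl, Kieburg and Maldonado \cite{HKM}, in the work closest to our setting, extended the analysis to Haar-rotated mixed fermionic states with a prescribed spectrum. For bosons, curves at integer $\alpha$ are known for equally squeezed pure states in large random interferometers \cite{Iosue,Youm,Shou}. These works evaluate the averages. We are not aware of a result on the inequalities obeyed by the averaged R\'enyi entropies for an arbitrary spectrum and a finite number of modes.

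In this paper we answer the question for the invariant ensembles defined in Sec.~\ref{sec:ens}, where we also express the averages through polynomial interpolation, in the same way for bosons and fermions. In Sec.~\ref{sec:SSA} we prove that SSA holds on average, for every spectrum and every number of modes, for all $\alpha>0$ in the bosonic ensembles and for $0<\alpha\le2$ in the fermionic ones. These are precisely the ranges of SA. We also show that the fermionic range is sharp and, for Haar-random Bogoliubov transformations and $1<\alpha<2$, we bound the probability of a violation. In Sec.~\ref{sec:WM} we prove WM on average in the same ranges, which needs a separate argument. We deduce that the averaged entropies satisfy all homogeneous linear inequalities of the von Neumann entropy, whatever these may be. Section~\ref{sec:final} closes with some remarks on the scope of the results.

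\section{R\'enyi entropy for random Gaussian states}\label{sec:ens}

In this section we define the ensembles, state the main result and set up the calculation. We use the conventions of Ref.~\cite{CLE} for covariance matrices (CMs). The cases $\alpha=1$ and $\alpha=\infty$ are understood as limits.

\subsection{Bosonic systems}

The CM of $N$ bosonic modes can be written as
\begin{equation}
\Gamma=M\diag(\sigma_1,\sigma_1,\dots,\sigma_N,\sigma_N)M^{\rm T},\qquad M\in{\rm Sp}(2N,\mathbb R),\quad\sigma_j\ge1 .
\end{equation}
The Gaussian state is pure when all $\sigma_j=1$, and its entropy is
\begin{equation}
S_\alpha=\sum_jg^+_\alpha(\sigma_j),\qquad
g^+_\alpha(x)=\frac1{\alpha-1}\ln\left[\Big(\frac{x+1}2\Big)^\alpha-\Big(\frac{x-1}2\Big)^\alpha\right].
\end{equation}
For every $\alpha>0$ the function $g_\alpha^+$ is continuous, increasing and concave on $[1,\infty)$ \cite{CLE}.

We fix the spectrum $\sigma$ and choose $M$ at random. The Haar measure $dM$ of the symplectic group has infinite mass, so we weight it by the mean energy $\sum_j\langle a_j^\dagger a_j+\frac12\rangle=\frac14\tr\Gamma$,
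\begin{equation}\label{bos}
d\mathbb P(M)\propto e^{-\beta\tr\Gamma/4}\,dM,\qquad0<\beta<\infty .
\end{equation}
This is a Wishart ensemble conditioned on its symplectic spectrum, compare Ref.~\cite{LSZ}. We also allow $\beta=\infty$, by which we mean that $M$ is Haar distributed on the passive subgroup ${\rm U}(N)$. In that case thermal modes are sent through a random interferometer.

The reduced states have a simple description, derived in Appendix~\ref{app:bos}. The symplectic spectrum of $k$ of the modes has the same law as the ordinary spectrum of the Hermitian matrix
\begin{equation}\label{model}
Y=\big[U\diag(\sigma)U^\dagger\big]_k+\beta^{-1}\,\Xi\,\Xi^\dagger .
\end{equation}
Here $U$ is Haar distributed on ${\rm U}(N)$, $[\,\cdot\,]_k$ is the upper left $k\times k$ corner, and $\Xi$ is an independent $k\times(N-k)$ matrix of independent standard complex Gaussians.

\subsection{Fermionic systems}

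The CM of $N$ fermionic modes is
\begin{equation}
\Gamma=M\bigoplus_{j=1}^N\begin{pmatrix}0&-\sigma_j\\ \sigma_j&0\end{pmatrix}M^{\rm T},\qquad M\in{\rm O}(2N),\quad|\sigma_j|\le1 .
\end{equation}
The state is pure when all $|\sigma_j|=1$, and
\begin{equation}
S_\alpha=\sum_jg^-_\alpha(\sigma_j),\qquad
g^-_\alpha(x)=\frac1{1-\alpha}\ln\left[\Big(\frac{1+x}2\Big)^\alpha+\Big(\frac{1-x}2\Big)^\alpha\right].
\end{equation}
The function $g^-_\alpha$ is even and continuous. With $x=\tanh\theta$ one finds
\begin{equation}\label{gpp}
-{g^-_\alpha}''(x)=\frac{\alpha}{\alpha-1}\Big[(\alpha-1)\cosh^2\theta-\sinh^2\big((\alpha-1)\theta\big)\Big]\frac{\cosh^2\theta}{\cosh^2\alpha\theta}.
\end{equation}
As shown in Ref.~\cite{CLE}, $g^-_\alpha$ is concave for $0<\alpha\le2$. For $2<\alpha\le\infty$ its second derivative is positive near $x=1$.

We consider two ensembles with fixed $\sigma$. In the \emph{general} ensemble $M$ is Haar distributed on ${\rm O}(2N)$, and we may take $\sigma_j\in[0,1]$. In the \emph{number-conserving} ensemble $M$ is Haar distributed on the subgroup ${\rm U}(N)$. There is then no pairing, and the matrix $\delta_{ij}-2\langle c_i^\dagger c_j\rangle$ is a Haar-random unitary conjugate of $\diag(\sigma)$, with $\sigma_j\in[-1,1]$.

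\subsection{Averaged entropies}\label{sec:avg}

All these ensembles are invariant under permutations of the modes. The average entropy of a set $A$ of modes therefore depends only on its size, and we write
\begin{equation}
h(|A|)=\E\,S_\alpha(\rho_A),\qquad d_k=h(k)-h(k-1).
\end{equation}
Our main result is the following. \emph{Let $N$ and $\sigma$ be arbitrary. In the bosonic ensembles with $0<\beta\le\infty$ and $0<\alpha\le\infty$, and in both fermionic ensembles with $0<\alpha\le2$,}
\begin{subequations}\label{main}
\begin{gather}
d_1\ge d_2\ge\dots\ge d_N,\label{mainSSA}\\
d_k+d_{N+1-k}\ge0,\qquad k=1,\dots,N.\label{mainWM}
\end{gather}
\end{subequations}
For disjoint sets of modes $A,B,C$, the averages of the left-hand sides of Eqs.~\eqref{SSA} and \eqref{WM} are
\begin{equation}\label{sums}
\sum_{i=1}^{|A|}\big(d_{|B|+i}-d_{|B|+|C|+i}\big)\qquad\text{and}\qquad\sum_{i=1}^{|B|}\big(d_{|A|+i}+d_{|B|+|C|+1-i}\big).
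\end{equation}
Both are nonnegative by Eq.~\eqref{main}, since $|A|+|B|+|C|\le N$.

By linearity the spectrum may itself be random, provided the averages are finite. The result thus covers every ${\rm O}(2N)$-invariant distribution of fermionic CMs, such as the uniform one. It also covers bosonic CMs that are drawn from a nonsingular isotropic Wishart distribution and rejected when unphysical.

For the proof we describe the removal of modes by three random operations on an increasing list $x$ of real numbers. We call them steps.
\begin{itemize}
\item[$\cU$:] Conjugate $\diag(x_1,\dots,x_n)$ by a Haar unitary, delete the last row and column, and list the eigenvalues.
\item[$\cW$:] Add $\beta^{-1}\xi\xi^\dagger$ to $\diag(x_1,\dots,x_n)$, where $\xi$ is a standard complex Gaussian vector, and list the eigenvalues. For $\beta=\infty$ this step is omitted.
\item[$\cO$:] Represent a real antisymmetric $n\times n$ matrix by $\lfloor n/2\rfloor$ numbers $x_j\le0$, such that its eigenvalues are $\pm\ii x_j$, with an additional zero for odd $n$. Conjugate by a Haar orthogonal matrix, delete the last row and column, and represent the result in the same way.
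\end{itemize}
The sign convention for $\cO$ makes fermions look like bosons: the entropy function is concave and increasing on $[-1,0]$, and pure states sit at the left end.

A step $\cT$ taking $x$ to $y$ acts on functions by $(\cT F)(x)=\E F(y)$, and this action preserves signs. Put $\Phi_g(x)=\sum_jg(x_j)$. A corner of an invariant random matrix is again invariant, so with Eq.~\eqref{model} we obtain
\begin{equation}\label{chain}
h(k)=\begin{cases}
(\cU^{N-k}\cW^{N-k}\Phi_g)(\sigma)&\text{bosons},\\
(\cO^{2(N-k)}\Phi_g)(-\sigma)&\text{general fermions},\\
(\cU^{N-k}\Phi_g)(\sigma)&\text{number-conserving fermions},
\end{cases}
\end{equation}
where $g=g^\pm_\alpha$. We use Eq.~\eqref{chain} to define $h$ and $d_k$ for any continuous concave $g$ on $[1,\infty)$, $[-1,0]$ or $[-1,1]$, respectively, which in the first two cases is also nondecreasing. We call such $g$ admissible.

Two simplifications will be used throughout. First, $h$ is continuous in $\sigma$. We may therefore assume that the entries of all lists are distinct, and nonzero in the case of $\cO$. The steps preserve this almost surely.

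Second, let $\cF$ be the space of smooth functions on $\mathbb R$ that vanish on some half-line $[t,\infty)$, where we require $t<0$ in the case of $\cO$. An admissible $g$ is a limit of piecewise linear interpolants $c+c'x-\sum_ic_i(\tau_i-x)_+$ with $c_i\ge0$. We can take $c'=0$ except for number-conserving fermions, and $\tau_i<0$ in the case of $\cO$. The averages converge by dominated convergence. The affine part adds $c+c'\sum_j\sigma_j/N$ to each $d_k$, which cancels from Eq.~\eqref{mainSSA} and from Eqs.~\eqref{cmpB}, \eqref{cmpF} and \eqref{cmpU} below. After smoothing the kinks, it therefore suffices to prove these inequalities for concave $g\in\cF$.

The laws of the three steps are known \cite{Baryshnikov,FR,Defosseux} and have a common form. For $\cU$ and $\cW$, associate with a matrix of size $n$ the space $V$ of polynomials of degree less than $n$. For $\cO$, take the polynomials of degree at most $n-2$ with the same parity as $n$. In each case $\dim V$ is the length of the list. Give the step $\cW$ the rate $a=\beta$ and the other two the rate $a=0$, and write $\cT_a$ for a step of rate $a$. Let $V'$ be the space after the step, with basis $v_i$. Then the new list has density
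\begin{equation}\label{law}
\text{const}\times\det[v_i(y_j)]\prod_je^{-ay_j},\qquad x_j<y_j<x_{j+1}.
\end{equation}
Here the list $x$ is extended by a last entry $+\infty$ for $\cW$, and by a last entry $0$ for $\cO$ with $n$ odd. Iterating this law for $\cU$ leads to determinants of splines \cite{Olshanski}. We need only a simpler consequence.

The operator $D_a=\partial_x-a$ maps $V$ into $V'$. On $\cF$ it has the inverse
\begin{equation}\label{J}
(J_af)(x)=-\int_x^\infty e^{-a(\tau-x)}f(\tau)\,d\tau .
\end{equation}
Let $\Pi_xf=\sum_jf(x_j)\ell_j$ be the element of $V$ that interpolates $f$ on the list $x$, where the $\ell_j$ form the Lagrange basis. We claim that
\begin{equation}\label{interp}
\E\,\Pi_yD_af=D_a\Pi_xf,\qquad f\in\cF .
\end{equation}
Indeed, by Cramer's rule the coefficients of $\Pi_yD_af$ are ratios of determinants, whose denominator cancels the determinant in Eq.~\eqref{law}. Integrate over each $y_j$ by multilinearity and use Cramer's rule again. This shows that the left-hand side is the unique $q\in V'$ with
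\begin{equation}
\int_{x_j}^{x_{j+1}}e^{-ay}\,(D_af-q)(y)\,dy=0\quad\text{for all }j .
\end{equation}
For $q=D_a\Pi_xf$ the integrand is the derivative of $e^{-ay}(f-\Pi_xf)(y)$. This function vanishes at every endpoint, including the added endpoints $+\infty$ and $0$, which proves Eq.~\eqref{interp}.

For a linear map $X$ from polynomials to $\cF$, define
\begin{equation}\label{PhiX}
\Phi_X(x)=\tr_V(\Pi_xX)=\sum_j(X\ell_j)(x_j).
\end{equation}
When $X$ is multiplication by $g$, this is the function $\Phi_g$ above. Newton's interpolation formula shows that $\Phi_X$ stays bounded when entries collide and grows at most polynomially, so all averages below exist. Equation~\eqref{interp} and cyclicity of the trace give
\begin{equation}\label{rule}
\cT_a\Phi_X=\tr_{V'}(D_a\Pi_xJ_aX)=\Phi_{J_aXD_a}.
\end{equation}
The $J_a$ commute with each other, as do the $D_a$, so the order of the steps is irrelevant. Finally, for $f\in\cF$ the product rule gives the operator identity
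\begin{equation}\label{leibniz}
f-J_afD_a=J_af',
\end{equation}
in which $f$ and $f'$ act by multiplication. Each factor $1-\cT_a$ therefore puts one derivative on $g$.

\section{Strong subadditivity}\label{sec:SSA}

In this section we prove Eq.~\eqref{mainSSA} for every admissible $g$. Using Eqs.~\eqref{rule} and \eqref{leibniz} twice, we find
\begin{equation}\label{second}
(1-\cT_a)(1-\cT_b)\Phi_g=\Phi_{J_aJ_bg''}=\int K(\tau)\,g''(\tau)\,d\tau ,
\end{equation}
where, by Eqs.~\eqref{J} and \eqref{PhiX},
\begin{equation}\label{K}
K(\tau)=\sum_{x_j<\tau}(\tau-x_j)\,\ell_j(\tau)\int_0^1e^{[sa+(1-s)b](x_j-\tau)}\,ds .
\end{equation}
The terms of this sum alternate in sign, but we will see that $K\ge0$.

The tool is an elementary inequality, proved in Appendix~\ref{app:sign}. Let $z_j$ be distinct real numbers and $\omega(t)=\prod_j(t-z_j)$. If a smooth function $\varphi$ and all its derivatives are nonnegative on $(-\infty,t)$, then
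\begin{equation}\label{sign}
\omega(t)\sum_{z_j<t}\frac{\varphi(z_j)}{\omega'(z_j)}\ge0 .
\end{equation}
Note that $\omega(t)/\omega'(z_j)=(t-z_j)L_j(t)$, where the $L_j$ are the ordinary Lagrange polynomials of the nodes $z_j$.

\subsection{Bosons}

For the steps $\cU$ and $\cW$ take $z_j=x_j$ and $t=\tau$, so that $\ell_j=L_j$. As a function of $x_j$, the integral in Eq.~\eqref{K} is an average of exponentials with nonnegative rates, and it may serve as $\varphi$. Hence $K\ge0$, and for concave $g\in\cF$
\begin{equation}\label{three}
(1-\cU)^2\Phi_g\le0,\qquad(1-\cU)(1-\cW)\Phi_g\le0,\qquad(1-\cW)^2\Phi_g\le0 .
\end{equation}
Since $1-\cU\cW=(1-\cU)+\cU(1-\cW)$, Eq.~\eqref{chain} gives
\begin{equation}
d_{k+1}-d_k=(\cU\cW)^{N-k-1}\Big[(1-\cU)^2+2\,\cU(1-\cU)(1-\cW)+\cU^2(1-\cW)^2\Big]\Phi_g\le0 .
\end{equation}
This proves SSA on average for bosons, for all $\alpha>0$.

\subsection{Fermions}

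In the number-conserving ensemble $d_{k+1}-d_k=\cU^{N-k-1}(1-\cU)^2\Phi_g$, and the first inequality of Eq.~\eqref{three} is all that is needed.

In the general ensemble only $\tau<0$ contributes to Eq.~\eqref{second}, and $a=b=0$. We change variables to $z_j=-x_j^2$ and $t=-\tau^2$, which preserves order on the negative axis. Let $\epsilon=0$ for even $n$ and $\epsilon=1$ for odd $n$. Then $\ell_j(\tau)=(\tau/x_j)^\epsilon L_j(t)$, and so
\begin{equation}
K(\tau)=\sum_{z_j<t}(t-z_j)L_j(t)\,\varphi(z_j),\qquad
\varphi(z)=\left(\frac{|\tau|}{\sqrt{-z}}\right)^{\epsilon}\frac1{\sqrt{-z}+|\tau|}.
\end{equation}
The functions $1/\sqrt s$ and $1/(\sqrt s+|\tau|)$ are completely monotone for $s>0$. Hence $\varphi$ and all its derivatives are nonnegative for $z<0$, and Eq.~\eqref{sign} gives $K\ge0$. Therefore
\begin{equation}
d_{k+1}-d_k=\cO^{2(N-k-1)}(1+\cO)^2(1-\cO)^2\Phi_g\le0 .
\end{equation}
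This proves SSA on average in both fermionic ensembles for $0<\alpha\le2$.

The range is sharp in both. Let $\alpha>2$ and $g=g_\alpha^-$, and choose $s\in(0,1)$ with $g''(s)>0$. In the number-conserving ensemble take $\sigma=(s+\delta,s,\dots,s)$. A corner of size $k$ has one eigenvalue $s+\delta Z$ with $Z\sim{\rm Beta}(k,N-k)$, and the others equal $s$. Since $\E Z=k/N$ and $\E Z^2=k(k+1)/[N(N+1)]$,
\begin{equation}
d_{k+1}-d_k=\frac{g''(s)\,\delta^2}{N(N+1)}+O(\delta^3),
\end{equation}
which is positive for small $\delta$.

In the general ensemble take $\sigma=(s,0,\dots,0)$. A step from size $n$ multiplies the nonzero entry by the length of the projection of a random unit vector onto $n-2$ coordinates, which is an independent ${\rm Beta}(n-2,1)$ variable. After the removal of $j$ modes the entry has modulus $s(1-Z)$ with $Z\sim{\rm Beta}(2j,2N-1-2j)$. For $j\le2$ we have $\E Z=2j/(2N-1)$, $\E Z^2=2j(2j+1)/[2N(2N-1)]$ and $\E Z^3=O(N^{-3})$. Taylor's theorem yields
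\begin{equation}
d_N-d_{N-1}=\frac{s^2g''(s)}{N^2}+O(N^{-3}),
\end{equation}
which is positive for large $N$.

We conclude this subsection with a consequence for individual states. Consider the general ensemble with fixed $\sigma$ and $1<\alpha<2$, and put $\eta=\sum_j\sigma_j^2/N$. Inserting $|\sinh((\alpha-1)\theta)|\le(\alpha-1)\cosh\theta$ and $\cosh\alpha\theta\le2\cosh^2\theta$ into Eq.~\eqref{gpp} gives $-{g_\alpha^-}''\ge\kappa\equiv\alpha(2-\alpha)/4$. Thus $g^-_\alpha+\kappa x^2/2$ is still admissible. For the function $x^2$, counting the off-diagonal entries of the reduced CM gives $h(k)=\eta\,k(2k-1)/(2N-1)$, whose second difference is at least $2\eta/N$. Equations~\eqref{mainSSA} and \eqref{sums} then imply
\begin{equation}
\E\,\mathcal I_\alpha(A\!:\!C|B)\ge\kappa\,\eta\,\frac{|A||C|}{N}.
\end{equation}

Moreover $|{g_\alpha^-}'|\le L\equiv\alpha/(2\alpha-2)$. By the Hoffman--Wielandt inequality, $\mathcal I_\alpha$ is a Lipschitz function of $M$ in the Hilbert--Schmidt norm, with constant $\Lambda=4L\sqrt{2N}$. Changing the sign of one Majorana operator changes no entropy, so we may take $M\in{\rm SO}(2N)$. On this group, a $\Lambda$-Lipschitz function falls below its mean by $t$ with probability at most $\exp[-(2N-2)t^2/24\Lambda^2]$ \cite{Meckes}. Hence
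\begin{equation}\label{tail}
\mathbb P\big[\mathcal I_\alpha(A\!:\!C|B)<0\big]\le\exp\left(-c_\alpha\,\eta^2\,\frac{|A|^2|C|^2}{N^2}\right),
\end{equation}
where $c_\alpha>0$ depends only on $\alpha$. If $A$ and $C$ are fixed fractions of the system and $\eta$ is bounded away from zero, violations are exponentially rare in $N^2$.

\section{Weak monotonicity}\label{sec:WM}

For the von Neumann entropy, WM follows from SSA by purification. That route is closed here, because the purifying modes do not take part in the random unitary. We show instead that $d_k$ is bounded below by its values on pure states. For a pure spectrum, complementary subsystems have equal R\'enyi entropies, so $h(k)=h(N-k)$ and
\begin{equation}\label{pure}
d_k+d_{N+1-k}=0\qquad\text{(pure states)}.
\end{equation}

We change one entry of the spectrum at a time. In each case below, the relevant linear combination of interpolation maps has rank one. It equals $f\mapsto\gamma\,\lambda(f)\chi$, where $\gamma>0$, $\chi\in V$ and $\lambda(f)=\sum_z\lambda_zf(z)$ is a finite sum. By Eq.~\eqref{PhiX}, the same combination of values of $\Phi_X$ is $\gamma\lambda(X\chi)$.

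Using $1-\cU\cW=(1-\cW)+\cW(1-\cU)$ and $1-\cO^2=(1+\cO)(1-\cO)$, we can write every $d_k$ as a sum of terms
\begin{equation}
\cT_{a_1}\cdots\cT_{a_r}(1-\cT_{a_0})\Phi_g=\Phi_X,\qquad X=J_{a_0}J_{a_1}\cdots J_{a_r}\,g'\,D_{a_r}\cdots D_{a_1}.
\end{equation}
We let the $J$'s act on $\lambda$ and the $D$'s on $\chi$, by defining
\begin{equation}\label{bp}
\begin{aligned}
b_0(x)&=-\sum_{z<x}\lambda_ze^{-a_0(x-z)},&\qquad b_i(x)&=-\int_{-\infty}^xe^{-a_i(x-t)}b_{i-1}(t)\,dt,\\
p_0&=\chi,&p_i&=D_{a_i}p_{i-1}.
\end{aligned}
\end{equation}
An integration by parts gives, for $g\in\cF$,
\begin{equation}\label{Hdef}
\lambda(X\chi)=\int g'\,b_rp_r=-\int g''H_r,\qquad H_i(x)\equiv\int_{-\infty}^xb_ip_i .
\end{equation}

We thus need $H_r\ge0$, although $b_rp_r$ oscillates. This follows from a minimum principle, proved in Appendix~\ref{app:sign}: \emph{if $\lambda$ annihilates all polynomials of degree at most $\deg\chi$, and $H_0\ge0$ on $\mathbb R$, then $H_r\ge0$ on $\mathbb R$.} It remains to choose the comparison and to check $H_0\ge0$.

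\subsection{Bosons}

We replace the largest symplectic eigenvalue $v$ by $1$. By continuity we may assume that the other $N-1$ entries $w_j$ are distinct and lie in $(1,v)$. Put
\begin{equation}
\chi(x)=\prod_j(x-w_j),\qquad\omega(x)=(x-1)(x-v)\chi(x),
\end{equation}
and let $\lambda$ be the divided difference on the $N+1$ zeros of $\omega$, so that $\lambda_z=1/\omega'(z)$. It annihilates polynomials of degree at most $N-1$, and Newton's formula gives
\begin{equation}
\Pi_{(w,v)}f-\Pi_{(1,w)}f=(v-1)\,\lambda(f)\,\chi .
\end{equation}

Equation~\eqref{sign} with $\varphi(z)=e^{a_0z}$ says that $b_0\omega\le0$. Hence $b_0\chi$ vanishes for $x<1$, is nonnegative on $(1,v)$ and is nonpositive for $x>v$. If $a_0=0$, then $b_0=0$ for $x>v$, and so $H_0\ge0$. If $a_0=\beta$, then $H_0$ first rises and then falls to the limit $\lambda(J_\beta\chi)$. Here $J_\beta\chi$, defined by Eq.~\eqref{J}, is a polynomial of degree $N-1$. The limit is therefore zero, and again $H_0\ge0$.

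By Eq.~\eqref{Hdef} and the minimum principle, the replacement does not increase $d_k$. After $N$ replacements we arrive at
\begin{equation}\label{cmpB}
d_k(\sigma)\ge d_k(1,\dots,1)
\end{equation}
for every admissible $g$, with the same $\beta$ on both sides. Taking $g=g_\alpha^+$ and using Eq.~\eqref{pure} proves Eq.~\eqref{mainWM} for bosons.

\subsection{Fermions}

In the general ensemble we replace the largest entry $v$ of the list $-\sigma$ by $-1$. We may assume $-1<w_1<\dots<w_{N-1}<v<0$. The space $V$ consists of the polynomials of degree less than $N$ in the variable $z=-x^2$. Newton's formula in this variable reads
\begin{equation}
\Pi_{(w,v)}f-\Pi_{(-1,w)}f=(1-v^2)\,\lambda_-(f)\,\chi,\qquad\chi(x)=\prod_j(w_j^2-x^2),
\end{equation}
where $\lambda_-$ is the divided difference with respect to $z$ at the points $x=-1,w_1,\dots,w_{N-1},v$.

Let $\lambda$ be the sum of $\lambda_-$ and its mirror image under $x\to-x$. It agrees with $\lambda_-$ on $\cF$. It annihilates all odd polynomials, as well as all even polynomials of degree at most $2N-2=\deg\chi$. Equation~\eqref{sign} in the variable $z$, with $\varphi=1$, shows that $b_0\chi\ge0$ on $(-1,v)$. On the rest of the negative axis $b_0$ vanishes. Since $b_0\chi$ is odd, $H_0$ is even, and hence nonnegative everywhere. As before, $N$ replacements give
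\begin{equation}\label{cmpF}
d_k(\sigma)\ge d_k(1,\dots,1),
\end{equation}
and Eq.~\eqref{mainWM} follows from Eq.~\eqref{pure}.

In the number-conserving ensemble a normal mode has two inequivalent pure states, empty and filled, and we compare with both. Let $s$ be one entry of the spectrum and $w_j$ the others, all distinct and in $(-1,1)$. Put $\chi=\prod_j(x-w_j)$ and $\omega=(x^2-1)(x-s)\chi$, and let $\lambda_z=-1/\omega'(z)$ on the $N+2$ zeros of $\omega$. Then
\begin{equation}
\Pi_{(w,s)}f-\frac{1-s}2\,\Pi_{(w,-1)}f-\frac{1+s}2\,\Pi_{(w,1)}f=(1-s^2)\,\lambda(f)\,\chi .
\end{equation}
Now Eq.~\eqref{sign} gives $b_0\omega\ge0$. Thus $b_0\chi$ is nonnegative on $(-1,s)$, nonpositive on $(s,1)$ and zero elsewhere. Its integral is $\lambda$ applied to a primitive of $\chi$, which vanishes because $\lambda$ annihilates polynomials of degree at most $N$. So $H_0\ge0$, and
\begin{equation}\label{cmpU}
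d_k(w,s)\ge\frac{1-s}2\,d_k(w,-1)+\frac{1+s}2\,d_k(w,1).
\end{equation}
Applied to each entry in turn, this bounds $d_k(\sigma)$ from below by an average over pure spectra, with weights that do not depend on $k$. Equation~\eqref{pure} completes the proof of Eq.~\eqref{main}.

\subsection{Other entropy inequalities}

Pippenger showed that, for entropies depending only on subsystem size, SSA and WM are the only constraints on the closed von Neumann entropy cone \cite{Pippenger}. We recall the argument in the form we need. For $t>0$, let $m$ be the number of $d_k$ above $t$, and $n$ the number below $-t$. By Eq.~\eqref{main} these are the first $m$ and the last $n$ of the $d_k$, and $n\le m$. Integrating over $t$ writes $h$ as a finite nonnegative combination of the functions
\begin{equation}
h_{m,n}(k)=\min(k,m)+\min(N-k,n)-n,\qquad n\le m,\quad m+n\le N .
\end{equation}

Each of these is realized by a polynomial code \cite{CGL}. Take a prime $q>N$ and the uniform superposition of the states $|P(1),\dots,P(N)\rangle|P_{\rm top}\rangle$. Here $P$ runs over the polynomials of degree less than $m$ over $\mathbb F_q$, and $P_{\rm top}$ lists the $m-n$ highest coefficients. The labels in any $k$ of the first $N$ registers are linear functions of $P$ of rank $\min(k,m)$. The labels in all remaining registers have rank $m-n+\min(N-k,n)$. In units of $\ln q$, the von Neumann entropy of the $k$ registers is the sum of the two ranks minus $m$, which is $h_{m,n}(k)$.

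We conclude that, \emph{in the ensembles and ranges of $\alpha$ of Eq.~\eqref{main}, the averaged R\'enyi entropies satisfy every homogeneous linear inequality that holds for the von Neumann entropies of all finite-dimensional states.} The number of parties is arbitrary, and the parties may be any disjoint sets of modes.

\section{Final remarks}\label{sec:final}

We have shown that, in the ensembles considered, averaging over the normal modes removes the gap between SA and SSA found in Ref.~\cite{CLE}. The concavity and monotonicity of $g_\alpha^\pm$, which give SA for each state, give all linear von Neumann inequalities for the average. No large-$N$ limit and no assumption on the spectrum is involved.

Section~\ref{sec:SSA} contains a statement about random matrices that may be of independent use. For every Hermitian matrix $G$ and every continuous concave $g$, the sequence $k\mapsto\E\tr g([UGU^\dagger]_k)$ is concave. The average thus lowers the operator monotonicity assumed in Refs.~\cite{AHP,FG} to ordinary monotonicity of $-g'$.

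A small example shows that this inequality can be tight. For the spectrum $(-1,0,1)$ and $g=-|x|$ the sequence is $0,-\frac13,-\frac76,-2$, and its last two differences are equal. The same example shows that averaging only over permutations of the modes is not enough for a general concave $g$. For a circulant matrix with this spectrum, the principal submatrices of sizes $0,1,2,3$ give the values $0,0,-2/\sqrt3,-2$, and this sequence is not concave.

Apart from Eq.~\eqref{tail}, our results concern averages, and they do not make $\mathcal I_\alpha$ a correlation measure for a single state. They also do not cover bosonic states with \emph{fixed} nonzero squeezing in a Haar-random interferometer, the setting of Refs.~\cite{Iosue,Youm,Shou}. The Hermitian model \eqref{model} is not available there, and we do not know whether the R\'enyi Page curve is always concave for $\alpha>2$.

\appendix

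\section{Reduced spectrum in the bosonic ensemble}\label{app:bos}

This appendix derives Eq.~\eqref{model}. For $\beta=\infty$ there is no squeezing, and the symplectic eigenvalues of a subsystem are those of the corresponding corner of the Hermitian matrix $\delta_{ij}+2\langle a_i^\dagger a_j\rangle$. We therefore take $\beta<\infty$.

Let $T$ be a real positive definite $2N\times2N$ matrix with symplectic eigenvalues $t_i$. We use the Duistermaat--Heckman formula for the elliptic orbits of ${\rm Sp}(2N,\mathbb R)$ (Theorem 2.2 and Sec.~4 of Ref.~\cite{PW}). For distinct $t_i$ and distinct $\sigma_j$ it reads
\begin{equation}
\int e^{-\tr(T\Gamma)/4}\,dM=c(\sigma)\,\frac{\det\big[e^{-t_i\sigma_j/2}\big]}{\prod_{i<j}(t_i-t_j)\prod_{i\le j}(t_i+t_j)},
\end{equation}
where $c(\sigma)$ does not depend on $T$. The determinant divided by $\prod_{i<j}(t_i-t_j)$ is, up to another such constant, the Harish-Chandra--Itzykson--Zuber integral over ${\rm U}(N)$; see, e.g., Ref.~\cite{Olshanski}. Write $\Delta=\diag(t_i-\beta)$ and divide by the value at $T=\beta$. In the ensemble \eqref{bos} we then have, for $T\ge\beta$,
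\begin{equation}\label{laplace}
\E\,e^{-\tr[(T-\beta)\Gamma]/4}=\prod_{i\le j}\frac{2\beta}{t_i+t_j}\;\E\,e^{-\tr[\Delta\,U\diag(\sigma)U^\dagger]/2}.
\end{equation}
By continuity, this also holds when some of the $t_i$ or $\sigma_j$ coincide.

Now take $T=T_k\oplus\beta$, where $T_k\ge\beta$ acts on the first $k$ modes, so that $t_{k+1}=\dots=t_N=\beta$. Let $\Gamma_k$ be the reduced CM and $\Delta_k=[\Delta]_k$. The factors with $i\le k<j$ combine into
\begin{equation}
\prod_{i\le k}\Big(1+\frac{t_i-\beta}{2\beta}\Big)^{-(N-k)}=\E\,e^{-\tr[\Delta_k\Xi\Xi^\dagger]/2\beta},
\end{equation}
and Eq.~\eqref{laplace} becomes
\begin{equation}
\E\,e^{-\tr[(T_k-\beta)\Gamma_k]/4}=\prod_{i\le j\le k}\frac{2\beta}{t_i+t_j}\;\E\,e^{-\tr[\Delta_kY]/2}.
\end{equation}
The law of $Y$ is invariant under ${\rm U}(k)$. If we condition on its spectrum $\mu$, the right-hand side takes the form \eqref{laplace} for $k$ modes with spectrum $\mu$. A law on positive matrices is determined by its Laplace transform. Hence $\Gamma_k$ is distributed as the mixture over $\mu$ of the $k$-mode ensembles \eqref{bos}, and its symplectic spectrum has the law of $\mu$.

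\section{Positivity of the kernels}\label{app:sign}

We first prove Eq.~\eqref{sign}. We may assume that $t$ is not a node and that some node lies to its left. Let $\omega_-(z)=\prod_{z_j<t}(z-z_j)$. The left-hand side of Eq.~\eqref{sign} equals
\begin{equation}
\omega_-(t)\sum_{z_j<t}\frac{\psi(z_j)}{\omega_-'(z_j)},\qquad\psi(z)=\varphi(z)\prod_{z_l>t}\frac{z_l-t}{z_l-z}.
\end{equation}
The sum is a divided difference of $\psi$, and so it is a positive multiple of a derivative of $\psi$ at some point of $(-\infty,t)$. On this half-line each factor of $\psi$ is nonnegative together with all its derivatives, and the same is then true of $\psi$. Since $\omega_-(t)>0$, Eq.~\eqref{sign} follows.

We now prove the minimum principle of Sec.~\ref{sec:WM}. The idea of treating $H_i(x)$ as a harmonic function of both $i$ and $x$ was suggested by the T-graph construction for dimer models \cite{KS}, but the argument is self-contained.

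Let $m=\deg\chi$. If $p_r$ vanishes identically there is nothing to prove. Otherwise at most $m$ of the rates $a_1,\dots,a_r$ are zero, since $D_0$ lowers the degree by one and $D_a$ preserves it for $a>0$. Append zero rates $a_{r+1},\dots,a_s$ until exactly $m$ of $a_1,\dots,a_s$ are zero. Then all $p_i$ are nonzero polynomials and $p_s$ is constant. From Eq.~\eqref{bp} we have $b_i'=-b_{i-1}-a_ib_i$. Hence $(b_ip_{i-1})'=b_ip_i-b_{i-1}p_{i-1}$, that is,
\begin{equation}\label{ladder}
H_i=H_{i-1}+b_i\,p_{i-1}.
\end{equation}

Up to sign, $b_i$ is the convolution of $\lambda$ with the kernels $e^{-a_jx}\mathbf 1_{x>0}$ for $j=0,\dots,i$. At most $m+1$ of these have rate zero. Since $\lambda$ annihilates polynomials of degree at most $m$, convolving with these first preserves compact support. The remaining kernels decay exponentially, and so does $b_i$. By Eq.~\eqref{ladder}, all $H_i$ therefore have the same limit at $+\infty$ as $H_0$, which is nonnegative. They are continuous and vanish near $-\infty$.

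Suppose that some $H_i$ takes a negative value. Then the minimum $H_*<0$ of $H_i(x)$ over all $x$ and all $0\le i\le s$ is attained. Choose a minimizer $(i,x_0)$ with $i$ as small as possible. We have $i\ge1$, so $b_i$ is continuous and
\begin{equation}
0=H_i'(x_0)=b_i(x_0)\,p_i(x_0).
\end{equation}
If $b_i(x_0)=0$, Eq.~\eqref{ladder} gives $H_{i-1}(x_0)=H_*$, contrary to the choice of $i$. Hence $b_i(x_0)\ne0$, and $p_i$ has a zero of some order $\nu\ge1$ at $x_0$. In particular $i<s$.

With $\delta=x-x_0$, write $b_ip_i=c\,\delta^\nu+o(\delta^\nu)$, where $c\ne0$. Then
\begin{equation}
H_i-H_*=\frac{c\,\delta^{\nu+1}}{\nu+1}+o(\delta^{\nu+1}),
\end{equation}
and minimality forces $\nu$ to be odd and $c>0$. Now consider $H_{i+1}=H_i+b_{i+1}p_i$. If $b_{i+1}(x_0)\ne0$, the last term dominates $H_{i+1}-H_*$ and changes sign at $x_0$. If $b_{i+1}(x_0)=0$, then $b_{i+1}=-b_i(x_0)\delta+o(\delta)$, and
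\begin{equation}
H_{i+1}-H_*=-\frac{\nu\,c\,\delta^{\nu+1}}{\nu+1}+o(\delta^{\nu+1}).
\end{equation}
In both cases $H_{i+1}$ takes values below $H_*$, which is a contradiction. Thus all the $H_i$ are nonnegative.

\end{document}
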